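\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TCF}{\mathrm{TCF}}
\newcommand{\VUS}{\mathrm{VUS}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{ROC Surfaces Under Sequential Verification:\\ How Much of the Enrollment Order Must Be Recorded?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrections for verification bias usually treat patient records as independent, although the decision to verify a patient may depend on earlier diagnoses. We study nonparametric estimation of the ROC surface when this dependence is unknown and the data show only in which of $J$ equal periods each of $n$ patients was enrolled. The test and the covariates lie in $[0,1]^d$, the disease probabilities have H\"older smoothness $\alpha>d/2$, and the verification probabilities are at least $\epsilon>0$. If the latter have H\"older smoothness $\beta\in(0,d/2)$, we prove that the minimax rate for the true class fractions is, up to logarithmic factors,
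\[
n^{-\frac12+\gamma(1-2\beta/d)^J},\qquad \gamma=\frac{d}{4\alpha+2d}.
\]
So no fixed number of periods gives the root-$n$ rate. The number required is asymptotic to $\log\log n/|\log(1-2\beta/d)|$. If the verification probabilities are only measurable, it is asymptotic to $\gamma\log n/\log\{(1+\epsilon)/(1-\epsilon)\}$. The lower bounds hold for every $\alpha>0$.
\end{abstract}

\section{Introduction}

A continuous diagnostic test $T$ and two cut points $c_1<c_2$ assign each patient to one of three ordered disease classes. The accuracy of this rule is described by the true class fractions
\[
\TCF_1=\Pr(T<c_1\mid \text{class }1),\quad
\TCF_2=\Pr(c_1\le T<c_2\mid \text{class }2),\quad
\TCF_3=\Pr(T\ge c_2\mid \text{class }3).
\]
As the cut points vary, these trace the receiver operating characteristic (ROC) surface. The volume under it (VUS) is the usual summary. In many studies the true class is established only for selected patients, and an analysis restricted to them suffers from verification bias \cite{begg}.

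Alonzo and Pepe \cite{alonzo} corrected this bias for two classes by imputation and weighting. To Duc, Chiogna and Adimari extended their estimators to three classes \cite{toduc15}, and then proposed nearest-neighbor imputation in order to dispense with parametric models \cite{toduc16}. These methods assume independent records and one verification rule for the whole study. As noted in \cite{toduc16}, the verification assumption made there is only a special case of missingness at random (MAR). Rubin's definition \cite{rubin,seaman} also covers a clinician who learns from the diagnoses obtained so far, for instance by verifying more often in a group where cases have just been found. A nonparametric analysis should not need a model for this learning.

Most methods for adaptively collected data rely on the order of the observations. Some also use the selection probabilities \cite{hadad,zhan,lkw}. With unknown probabilities, there are results for linear models \cite{deshpande,lin} and for designs that converge or stabilize \cite{kato,shen}. Medical records, however, often retain little of the order, because dates are reduced to years when the records are de-identified. The order plays no role in the likelihood of the disease model, so one might expect that little is lost. Pooled records and full adaptive logs are compared, in a different model, in \cite{hist}. We know of no result that gives the accuracy of a bias correction as a function of the time resolution.

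In this paper we determine that function, up to logarithmic factors, when the disease probabilities have smoothness $\alpha>d/2$ and the verification probabilities are bounded below. With independent records, these conditions give the root-$n$ rate whatever the verification rule \cite{hw}. Under sequential verification, the number of recorded periods needed for that rate depends on the smoothness $\beta$ of the rule. It is of order $\log n$ for arbitrary rules and of order $\log\log n$ for $0<\beta<d/2$, and we find the leading constant in both cases. For $\beta>d/2$ one period is enough.

The exponents resemble those for batched bandits \cite{perchet,gao}, and we use a similar grid of scales. The constraint is different. In batched experiments (see also \cite{zjm}) the rule is frozen within each batch. Here it may change after every patient, and only the analyst's clock is coarse.

Section 2 gives the model and the main theorems. Section 3 constructs the estimators and Section 4 proves the lower bounds. Section 5 treats the whole surface and the VUS. Section 6 gives numerical values of the rates, and Section 7 concludes.

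\section{Sequential verification}

\subsection{The model}

Patient $t=1,\dots,n$ has a test result and covariates $X_t=(T_t,A_t)\in[0,1]^d$, and a vector $D_t=(D_{1t},D_{2t},D_{3t})$ of class indicators. The pairs $(X_t,D_t)$ are i.i.d. The law $P$ of $X$ is unknown and arbitrary. We write $P[f]=\int f\,dP$ and $\|f\|_2^2=P[f^2]$. Let $\rho_k(x)=\Pr(D_k=1\mid X=x)$ and $\theta_k=P[\rho_k]$. The record of patient $t$ is $O_t=(X_t,V_t,V_tD_t)$, where $V_t$ indicates verification.

Before patient $t$ arrives, a function $\pi_t$ on $[0,1]^d$ is chosen. It may depend in any measurable way on $O_1,\dots,O_{t-1}$ and on an independent random seed. The patient is then verified with probability $\pi_t(X_t)$, by a fresh coin toss. We call this a \emph{sequential mechanism}. It is MAR in Rubin's sense. The analyst does not know the mechanism and does not observe the $\pi_t$.

Fix $L\ge2$, $\epsilon\in(0,1)$ and $\theta_0\in(0,1/6]$. For $s>0$, let $\mathcal C^s$ be the H\"older ball of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of the highest order being H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. We assume that
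\begin{equation}\label{model}
\rho_k\in\mathcal C^\alpha,\qquad \theta_k\ge\theta_0,\qquad
\pi_t\in\cG=\{\pi\in\mathcal C^\beta:\epsilon\le\pi\le1\}.
\end{equation}
For $\beta=0$, $\cG$ consists of all measurable functions with values in $[\epsilon,1]$.

The patients are divided into $J$ consecutive \emph{periods}, each of size $\lfloor n/J\rfloor$ or $\lceil n/J\rceil$. The analyst receives the unordered collection of records from each period. For fixed $0<c_1<c_2<1$, the minimax risk is
\[
\cR(n,J)=\inf\,\sup\ \E\max_{k}\big|\widehat{\TCF}_k-\TCF_k\big|.
\]
The infimum is over possibly randomized functions of these $J$ collections. The supremum is over all laws and sequential mechanisms satisfying \eqref{model}. The estimators in \cite{toduc15,toduc16} use no time information, so they correspond to $J=1$.

\subsection{Minimax rates}

Put
\[
\gamma=\frac{d}{4\alpha+2d},\qquad q=1-\frac{2\beta}{d},\qquad \lambda=\frac{1-\epsilon}{1+\epsilon},\qquad \pi_0=\frac{1+\epsilon}{2},\qquad \ell=\log n.
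\]
Note that $n^{\gamma-1/2}=n^{-\alpha/(2\alpha+d)}$ is the usual rate for estimating the function $\rho_k$ itself. Define
\[
\Lambda(n,J)=\begin{cases} n^{\gamma q^J},&0<\beta<d/2,\\ \max\{1,n^\gamma\lambda^J\},&\beta=0,\end{cases}
\qquad
J_n^*=\begin{cases}\dfrac{\log\log n}{\log(1/q)},&0<\beta<d/2,\\[10pt] \dfrac{\gamma\log n}{\log(1/\lambda)},&\beta=0.\end{cases}
\]
Positive constants $c,C$ may change from line to line. They never depend on $n$, on $J$, or on the member of the model. Throughout, $n$ is large enough.

\begin{theorem}\label{thm:rate}
Let $\alpha>d/2$ and $0\le\beta<d/2$. For all large $n$ and all $1\le J\le n$,
\[
(\log n)^{-C}\,\Lambda(n,J)\ \le\ \sqrt n\,\cR(n,J)\ \le\ (\log n)^{C}\,\Lambda(n,J).
\]
The lower bound holds for every $\alpha>0$ and for any fixed period lengths, even if $X$ is known to be uniform.
\end{theorem}

\begin{theorem}\label{thm:threshold}
Let $\alpha>d/2$, $0\le\beta<d/2$, $\zeta\in(0,1)$ and $1\le J_n\le n$.
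\begin{enumerate}
\item[(i)] If $J_n\ge(1+\zeta)J_n^*$ for large $n$, then $\cR(n,J_n)\asymp n^{-1/2}$.
\item[(ii)] If $J_n\le(1-\zeta)J_n^*$ for large $n$, then $\sqrt n\,\cR(n,J_n)\to\infty$.
\end{enumerate}
\end{theorem}

\section{Nonparametric estimators}

\subsection{The proposed method}

In this section $\alpha>d/2$. Fix a class $k$ and write $\rho=\rho_k$, $D=D_k$. It suffices to estimate $\psi=P[r_0\rho]$ for a known function with $|r_0|\le1$. Indeed, $\TCF_k$ is a ratio of two such quantities, and the estimate of the denominator can be truncated below at $\theta_0$.

The idea is as follows. Suppose that $P[r\rho]$ remains to be estimated at the start of a period, with $|r|\le B$. Let $\bar\pi$ be the average of the $\pi_t$ over that period. Weighting its verified patients by $r/p$ estimates $P[r\rho\bar\pi/p]$ and leaves $P[r(1-\bar\pi/p)\rho]$. If $p$ matches $\bar\pi$ to relative accuracy $\delta$, the leftover has the original form, with $B\delta$ in place of $B$. But $\bar\pi$ depends on the diagnoses in the same period, so choosing $p$ causes an error. For $0<\beta<d/2$ we bound it by $CB\delta^{1-d/(2\beta)}$ over the square root of the period size. Early periods should therefore make crude corrections. Later ones, with smaller $B$, can afford finer corrections.

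\paragraph{Ingredients.}
Merge the periods into $M\le J$ consecutive \emph{stages}, of sizes $n_1,\dots,n_M\ge2$. Permute each stage at random and split it into a working half of size $\lceil n_j/2\rceil$ and an auxiliary half. Let $\PP_j$ denote the average over the working half of stage $j$, and let $\bar\pi_j$ be the average of the functions $\pi_t$ over that half. By convexity, $\bar\pi_j\in\cG$.

For $\beta>0$, choose tolerances $\delta_1,\dots,\delta_M\in(0,1]$. Let $\cN_j$ be a maximal $\epsilon\delta_j$-separated subset of $\cG$ in the supremum norm, and put
\[
\Gamma(\delta)=\sum_{i\ge0:\ 2^{-i}\ge\delta}2^{i\{d/(2\beta)-1\}}.
\]
For $\beta=0$, take $\delta_j=\lambda$, $\cN_j=\{\pi_0\}$ and $\Gamma=1$. In both cases
\begin{equation}\label{net}
\min_{p\in\cN_j}\|1-\bar\pi_j/p\|_\infty\le\delta_j .
\end{equation}
Set $B_0=1$ and $B_j=\delta_1\cdots\delta_j$.

Let $\cH$ be the $L^2$ Sobolev space on the cube of some order in $(d/2,\alpha)$. The ball $\mathcal C^\alpha$ is bounded in $\cH$. By the Sobolev embedding, $f(x)=\langle f,\kappa_x\rangle$ for elements $\kappa_x\in\cH$ with $\|\kappa_x\|\le C$.

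\paragraph{Stages $j<M$.}
Given a function $r_{j-1}$ with $|r_{j-1}|\le B_{j-1}$, define
\[
R_j(g)=\PP_j\big[r_{j-1}(X)\{1-Vg(X)\}\kappa_X\big]\in\cH .
\]
We want a weight $g_j$ and a function $|r_j|\le B_j$ with $R_j(g_j)\approx P[r_j\kappa]$. We find them by Blackwell's approachability scheme \cite{blackwell}, in a form related to kernel herding \cite{bach}. Let $X_1',\dots,X_N'$ be the values of $X$ in the auxiliary half of stage $j+1$. Starting from $u_0=0$, set for $s=1,\dots,N$
\begin{gather*}
p^{(s)}\in\argmin_{p\in\cN_j}\langle u_{s-1},R_j(1/p)\rangle,\qquad
r^{(s)}(x)=B_j\,\mathrm{sign}\langle u_{s-1},\kappa_x\rangle,\\
u_s=u_{s-1}+R_j(1/p^{(s)})-r^{(s)}(X_s')\kappa_{X_s'} .
\end{gather*}
Then put $g_j=N^{-1}\sum_s1/p^{(s)}$ and $r_j=N^{-1}\sum_sr^{(s)}$.

\paragraph{The last stage.}
Define $R_M$ in the same way. Let $g_M=1/\hat p$, where $\hat p$ minimizes $\PP_M[(V-p)^2]$ over $\cN_M$. Put $\varrho=n_M^{-\alpha/(2\alpha+d)}$. Let $\hat\rho$ minimize $\PP_M[V(D-f)^2]$ over a maximal $\varrho$-separated set of $[0,1]$-valued functions $f\in\mathcal C^\alpha$. The estimator is
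\begin{equation}\label{est}
\hat\psi=\sum_{j=1}^M\PP_j[r_{j-1}g_jVD]+\PP_M[r_{M-1}(1-Vg_M)\hat\rho].
\end{equation}
For $M=1$ it has the doubly robust form used in \cite{alonzo,toduc15}. Carrying a residual imbalance forward in time is the principle of $W$-decorrelation \cite{deshpande}, which does so one observation at a time.

\subsection{A risk bound}

\begin{theorem}\label{thm:upper}
Let $\alpha>d/2$ and $\beta\ge0$. If $\beta>0$, assume $\delta_M\ge\varrho$. Then, with $n_{M+1}=n_M$,
\[
\E|\hat\psi-\psi|\le C\sum_{j=1}^M\frac{B_{j-1}\Gamma(\delta_j)}{\sqrt{\min(n_j,n_{j+1})}}+CB_M\varrho .
\]
The constant does not depend on $M$, the stage sizes or the tolerances.
\end{theorem}

\begin{proof}
We analyze stage $j$ in its true time order. The \emph{past} of a working patient $t$ consists of the earlier records, the seed, the random permutations, and all auxiliary values of $X$ in stage $j$. The functions $r_{j-1}$ and $\pi_t$ are determined by this past. Given it, $(X_t,D_t)$ has its original law and verification has probability $\pi_t(X_t)$. Hence, for fixed $g$,
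\[
S_j(g)=R_j(g)-P[r_{j-1}(1-\bar\pi_jg)\kappa]
\quad\text{and}\quad
\PP_j[r_{j-1}gV(D-\rho)]
\]
are averages of martingale differences. So is $(\PP_j-P)[r_{j-1}\rho]$. Lemma \ref{lem:max} in Appendix 1, together with orthogonality of the differences in the terms free of $g$, gives
\begin{equation}\label{mart}
\E\max_{p\in\cN_j}\Big\{\|S_j(1/p)\|+\big|\PP_j[r_{j-1}V(D-\rho)/p]\big|\Big\}
+\E\big|(\PP_j-P)[r_{j-1}\rho]\big|\le \frac{CB_{j-1}\Gamma(\delta_j)}{\sqrt{n_j}} .
\end{equation}

Since $\langle R_j(g),\rho\rangle=\PP_j[r_{j-1}(1-Vg)\rho]$, telescoping yields
\begin{align}
\hat\psi-\psi={}&\sum_{j\le M}\Big\{\PP_j[r_{j-1}g_jV(D-\rho)]+(\PP_j-P)[r_{j-1}\rho]\Big\}\nonumber\\
&-\sum_{j<M}\big\langle R_j(g_j)-P[r_j\kappa],\rho\big\rangle+\big\langle R_M(g_M),\hat\rho-\rho\big\rangle .\label{decomp}
\end{align}
The first sum is controlled by \eqref{mart}, because $g_j$ is a convex combination of functions $1/p$ with $p\in\cN_j$.

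For the second sum, condition on everything up to the end of stage $j$. The $X_s'$ are then i.i.d.\ with law $P$. Let $p^*$ attain the minimum in \eqref{net}, and put
\[
r^*=r_{j-1}(1-\bar\pi_j/p^*),\qquad e^*=R_j(1/p^*)-P[r^*\kappa]=S_j(1/p^*).
\]
As $|r^*|\le B_j$, the choice of $p^{(s)}$ and $r^{(s)}$ implies
\[
\E\{\langle u_{s-1},u_s-u_{s-1}\rangle\mid X_1',\dots,X_{s-1}'\}\le\langle u_{s-1},e^*\rangle .
\]
Also $\|u_s-u_{s-1}\|\le CB_{j-1}$. Expanding $\|u_s\|^2$ and summing, we find that $w^2=\max_s\E\|u_s\|^2$ satisfies $w^2\le2N\|e^*\|w+CNB_{j-1}^2$. Thus $w\le2N\|e^*\|+C\sqrt NB_{j-1}$. Moreover,
\[
R_j(g_j)-P[r_j\kappa]=\frac{u_N}{N}+\frac1N\sum_s\big\{r^{(s)}(X_s')\kappa_{X_s'}-P[r^{(s)}\kappa]\big\},
\]
and the last term is an average of martingale differences bounded by $CB_j$. Removing the conditioning,
\[
\E\|R_j(g_j)-P[r_j\kappa]\|\le2\E\|e^*\|+CB_{j-1}n_{j+1}^{-1/2},
\]
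and \eqref{mart} bounds $\E\|e^*\|$.

The last term of \eqref{decomp} has absolute value at most
\[
C\|S_M(g_M)\|+B_{M-1}\|1-\bar\pi_Mg_M\|_2\,\|\hat\rho-\rho\|_2 .
\]
Its first part is covered by \eqref{mart}. Lemma \ref{lem:ls} in Appendix 2 gives $\E\|\hat\rho-\rho\|_2^2\le C\varrho^2$. If $\beta=0$, then $\|1-\bar\pi_Mg_M\|_2\le\lambda$ and we are done. If $\beta>0$, the same lemma gives $\E\|1-\bar\pi_Mg_M\|_2^2\le C(\delta_M^2+\delta_M^{-d/\beta}/n_M)$. By the Cauchy--Schwarz inequality, the second part has mean at most
\[
CB_M\varrho+CB_{M-1}\,\varrho\,\delta_M^{-d/(2\beta)}n_M^{-1/2}.
\]
Finally, $\varrho\,\delta_M^{-d/(2\beta)}\le\delta_M^{1-d/(2\beta)}\le C\Gamma(\delta_M)$.
\end{proof}

\subsection{Choice of the stages and tolerances}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rate}]
Take $M=\min(J,\lfloor\ell^2\rfloor)$ stages with $n_j\ge n/(4M)$. Then $\Lambda(n,M)\le C\Lambda(n,J)$. For $\beta=0$, Theorem \ref{thm:upper} gives the bound $C(M/n)^{1/2}(1+n^\gamma\lambda^M)$.

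For $0<\beta<d/2$, put $y_j=\gamma\ell q^{M-j}$ for $0\le j\le M$, and $\delta_j=e^{-(1-q)y_j}$. Then $\delta_M=n^{-\beta/(2\alpha+d)}\ge\varrho$ and $B_j=e^{y_0-y_j}$. Since $1-q=2\beta/d$,
\[
B_{j-1}\Gamma(\delta_j)\le CB_j\delta_j^{-d/(2\beta)}=Ce^{y_0},\qquad B_Mn^\gamma=e^{y_0}=\Lambda(n,M).
\]
The risk is therefore at most $CM^{3/2}n^{-1/2}\Lambda(n,M)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:threshold}(i)]
We use $M\le(1+\zeta/2)J_n^*$ stages and give stage $j$ at least $\max(1,\lfloor c_0J_n/j^2\rfloor)$ periods. This needs at most $M+2c_0J_n\le J_n$ periods if $c_0=c_0(\zeta)$ is small. Then $n_j\ge cn/j^2$, and Theorem \ref{thm:upper} gives
\begin{equation}\label{sharp}
\sqrt n\,\E|\hat\psi-\psi|\le C\sum_{j\le M}jB_{j-1}\Gamma(\delta_j)+CMB_Mn^\gamma .
\end{equation}
For $\beta=0$, this is bounded when $M=\lfloor(1+\zeta/2)J_n^*\rfloor$.

For $\beta>0$, take $q_1\in(q,1)$ and put $\gamma_1=\gamma(1-q)/(1-q_1)>\gamma$. Let $M$ be the least integer with $\gamma_1\ell q_1^M\le1$. If $q_1$ is close enough to $q$, then $M\le(1+\zeta/2)J_n^*$. Put $y_j=\gamma_1\ell q_1^{M-j}$ and $\delta_j=e^{-(1-q_1)y_j}$. Again $\delta_M=n^{-\beta/(2\alpha+d)}\ge\varrho$. Now $y_0\le1$ and $y_j\ge q_1^{1-j}$, while
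\[
B_{j-1}\Gamma(\delta_j)\le C\exp\{-(1-\gamma/\gamma_1)y_j\},\qquad B_Mn^\gamma\le e\,n^{\gamma-\gamma_1}.
\]
So \eqref{sharp} is bounded.
\end{proof}

For $\beta\ge d/2$, take $M=1$ and $\delta_1=\varrho$. The risk is $O(n^{-1/2})$ if $\beta>d/2$, as the usual Donsker argument suggests, and $O(n^{-1/2}\log n)$ if $\beta=d/2$.

\section{Lower bounds}

Here $\alpha>0$ is arbitrary, $X$ is uniform, and the periods have any fixed lengths. Le Cam's two-point argument gives
\begin{equation}\label{param}
\cR(n,J)\ge cn^{-1/2}
\end{equation}
even under complete verification: start from $\rho_k=1/3$, and move a fixed smooth bump of height $cn^{-1/2}$, supported in $\{T<c_1\}$, from $\rho_2$ to $\rho_1$. This completes Theorem \ref{thm:threshold}(i). It also proves the lower bound in Theorem \ref{thm:rate} whenever $\Lambda(n,J)\le C$. We may therefore assume $J\le\ell^2$.

We construct two priors with different mean values of $\TCF_1$ and almost the same law for the recorded data. As in \cite{rr}, the priors make the mechanism and the disease model dependent. In each period one interim change of the verification rule conceals the difference between the priors. This makes the two posteriors more different, so the next change must act on a finer spatial scale.

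\subsection{A reference model}

Put
\[
\eta=\ell^{-2},\qquad m=n^{2\alpha/(2\alpha+d)},\qquad \tau=\ell^{-3}m^{-1/2}.
\]
A quantity is \emph{negligible} if it is at most $C\exp(-c\ell^2)$. A sum of $n^2$ such quantities is still negligible.

A \emph{box of size $H$} is one of the boxes obtained by cutting every side of $[0,c_1]\times[0,1]^{d-1}$ into $1/H$ equal parts. Take $h\asymp n^{-1/(2\alpha+d)}$ with $nh^d\le m$. Choose some boxes of size $h$, of total volume $v$, number them, and call them \emph{cells}. Let $\varphi_i$ be the rescaled copy, in cell $i$, of a fixed nonzero smooth function with values in $[0,1]$ and compact support in the open unit cube. For $\vartheta_i\in[-1,1]$, set
\[
\rho_1=\tfrac13+\tau\sum_i\vartheta_i\varphi_i,\qquad \rho_2=\tfrac23-\rho_1,\qquad\rho_3=\tfrac13 .
\]
These functions satisfy \eqref{model}, because $\tau h^{-\alpha}\to0$.

For each period $j$, divide the cells into \emph{blocks} $I$ of at most $K_j$ cells. Choose $\delta_j\in(0,1)$ and functions $\chi_I$, equal to one on the cells of $I$ and zero on the other cells, such that
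\begin{equation}\label{policy}
\pi^z=\pi_0\Big\{1+\frac{\delta_j}{1-\eta}\sum_Iz_I\chi_I\Big\}\in\cG\qquad\text{for all signs }z_I=\pm1 .
\end{equation}
These choices are made in Section \ref{sec:blocks}.

Under the reference law $Q$, the $\vartheta_i$ are independent and uniform. Each period begins with an \emph{early part}. Its size is binomial, with the period size as the number of trials and success probability $\eta$. The rule is $\pi_0$ in the early part and $\pi^Z$ in the rest of the period, where $Q(Z_I=z)=(1-\delta_jz)/2$. All sizes and signs are independent of each other, of $\vartheta$, and of the $(X_t,D_t)$. Let $\cD_j$ consist of the unordered records and the signs $Z$ of periods $1,\dots,j$. The analyst sees a function of $\cD_J$.

The score of one record for $\vartheta_i$ is
\[
s_i(O)=\tau V\varphi_i(X)\{D_1/\rho_1(X)-D_2/\rho_2(X)\}.
\]
It depends on $\vartheta$ only through $\vartheta_i$, and $|s_i|\le6\tau$, $|\partial s_i/\partial\vartheta_i|\le36\tau^2$. Define
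\[
G_{ij}=\frac{1-\vartheta_i^2}{2}\sum_{t\in\text{period }j}s_i(O_t),\qquad
\xi_{ij}=\vartheta_i-\sum_{l\le j}G_{il}.
\]
Under $Q$ and given $\cD_j$, the $\vartheta_i$ are independent, with densities proportional to their likelihoods $f_{ij}$. We have
\[
\xi_{ij}f_{ij}=-\frac{\partial}{\partial\vartheta_i}\Big\{\frac{1-\vartheta_i^2}{2}f_{ij}\Big\}.
\]
Integration over $[-1,1]$, as in the proof of the van Trees inequality \cite{gill}, gives
\begin{equation}\label{null}
\E_Q\{\xi_{ij}\mid\cD_j,(\vartheta_l)_{l\ne i}\}=0 .
\end{equation}

Let $E_j$ be the following event: for every cell $i$ and period $l\le j$, at most $2m$ patients of period $l$ fall in cell $i$, and $\sup_{\vartheta_i}|G_{il}|\le\eta$. It is determined by $\cD_j$, and on it $|\xi_{ij}|\le2$ for all $\vartheta$.

Under any sequential mechanism, the requirements for one period fail with negligible probability, given $\vartheta$ and the earlier periods. For the counts this is Chernoff's bound. Given also the values of $X$ in the period, the scores at the true $\vartheta$ are martingale differences. By Azuma's inequality, their sum over at most $2m$ patients exceeds $\eta$ in absolute value with probability at most $2\exp\{-c\eta^2/(m\tau^2)\}=2e^{-c\ell^2}$. Changing $\vartheta_i$ changes that sum by at most $Cm\tau^2=o(\eta)$.

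\subsection{Hiding a change of prior for one more period}

Call a law of $(\vartheta,\cD_j)$ \emph{hidden, with strength $\bar a\le1/4$}, if its density with respect to $Q$ is
\begin{equation}\label{hidden}
\prod_i(1+a_i\xi_{ij}),
\end{equation}
where $a_i$ is a function of $(\cD_j,\vartheta_1,\dots,\vartheta_{i-1})$, $|a_i|\le\bar a$, and $a_i=0$ outside $E_j$. Integrate out the $\vartheta_i$ from last to first, using \eqref{null}. This shows that every such product is a probability density, and that \emph{$\cD_j$ has the same law as under $Q$}. It also shows that the conditional density of $\vartheta_i$, given $(\cD_j,\vartheta_1,\dots,\vartheta_{i-1})$, is $1+a_i\xi_{ij}$ times its value under $Q$.

\begin{lemma}\label{lem:step}
Let $\mu$ be a hidden law of $(\vartheta,\cD_{j-1})$ with strength $\bar a\le\ell^{-3}\delta_jK_j^{-1/2}$. For each $\vartheta$ there is a sequential mechanism for period $j$, with rules in $\cG$, that uses the earlier periods only through $\cD_{j-1}$ and has the following property. The resulting law $\nu$ of $(\vartheta,\cD_j)$ is at negligible total variation distance from a hidden law with strength $(1+4\eta)\bar a/\delta_j$.
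\end{lemma}

\begin{proof}
Write $\delta=\delta_j$ and $K=K_j$.

\emph{Step 1: write each block as a sum.} For $i\in I$, put
\[
b_i=a_i\prod_{l\in I,\,l<i}(1+a_l\xi_{l,j-1}),\qquad
\Pi_i=\prod_{l\in I,\,l\le i}(1+a_l\xi_{l,j-1})=1+\sum_{l\in I,\,l\le i}b_l\xi_{l,j-1}.
\]
With $U_I=\sum_{i\in I}b_i\xi_{i,j-1}$, the density of $\mu$ is $\prod_I(1+U_I)$.

Under $\mu$, reveal $\cD_{j-1}$ and then $\vartheta_1,\vartheta_2,\dots$ in turn. Each $\log(1+a_i\xi_{i,j-1})$ is bounded by $4\bar a$ in absolute value. Its conditional mean lies in $[0,4\bar a^2]$, by \eqref{null} and the inequalities $y\le(1+y)\log(1+y)\le y+y^2$. Since $K\bar a^2\le\delta^2\ell^{-6}$, Azuma's inequality shows that
\[
F=\{|\Pi_i-1|\le\delta\eta\text{ for all }i\}
\]
fails with negligible probability. On $F$ we have $|b_i|\le(1+\eta)\bar a$ and $|U_I|\le\delta\eta$.

\emph{Step 2: the mechanism.} Outside $F$, use the reference mechanism. On $F$, run the early part as under $Q$. Let $G_{ij}'$ be the contribution of the early part to $G_{ij}$, and compute
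\[
Y_I=\frac{\eta^{-1}\sum_{i\in I}b_iG_{ij}'-U_I}{\delta(1+U_I)} .
\]
Let $[Y_I]$ be $Y_I$ truncated to $[-1/2,1/2]$. Draw the signs independently, with
\[
\Pr(Z_I=z)=\tfrac12(1-\delta z)\{1+(z+\delta)[Y_I]\},
\]
and use $\pi^Z$ for the rest of the period. These are probabilities, because $\E_Q(Z_I+\delta)=0$ and $|z+\delta|\le2$. For fixed $\vartheta$, the mechanism uses only records already observed and its own randomization. Its density with respect to the reference mechanism is $\prod_I\{1+(Z_I+\delta)[Y_I]\}$.

The truncation has negligible effect. Condition on $(\vartheta,\cD_{j-1})\in F$, on the size of the early part, and on values of $X$ in period $j$ that put at most $2m$ patients in each cell. Under the reference mechanism the pairs $(Z_I,Y_I)$ are independent. By Hoeffding's inequality, $\sum_{i\in I}b_iG'_{ij}$ is centered and sub-Gaussian with scale $C\bar a\tau\sqrt{Km}\le C\delta\ell^{-6}$. So $\E(|Y_I|-1/2)_+$ is negligible. The $L^1$ distance between the products with and without truncation is at most
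\[
\prod_I\{1+2\E(|Y_I|-1/2)_+\}-1,
\]
which is negligible too.

\emph{Step 3: forget the order.} Shuffle the records of period $j$, labelling each as early or late. Under the reference mechanism and given $(\vartheta,Z)$, the labelled records are i.i.d., because the size of the early part is binomial. Given the records, their labels are therefore independent. By \eqref{policy}, a verified patient in a cell of $I$ is early with probability $\eta/(1+\delta Z_I)$. Thus the $Y_I$ are independent given $(\vartheta,\cD_j)$, and
\[
\E_Q(G_{ij}'\mid\vartheta,\cD_j)=\frac{\eta\,G_{ij}}{1+\delta Z_I},\qquad i\in I .
\]
Since $Z_I+\delta=Z_I(1+\delta Z_I)$ and $\xi_{ij}=\xi_{i,j-1}-G_{ij}$, we obtain
\begin{equation}\label{key}
(1+U_I)\,\E_Q\{1+(Z_I+\delta)Y_I\mid\vartheta,\cD_j\}=1-\frac{Z_I}{\delta}\sum_{i\in I}b_i\xi_{ij}.
\end{equation}
Conditional expectation contracts $L^1$. Hence, on $F\cap E_j$, the density of $\nu$ with respect to $Q$ is the product over $I$ of \eqref{key}, up to a negligible $L^1$ error.

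\emph{Step 4: write each sum as a product.} For $i\in I$, put
\[
\Pi_i'=1-\frac{Z_I}{\delta}\sum_{l\in I,\,l\le i}b_l\xi_{lj}
=1-\frac{Z_I}{\delta}\Big\{\Pi_i-1-\sum_{l\in I,\,l\le i}b_lG_{lj}\Big\}.
\]
Let $\Pi'_{i-}$ be the preceding value in the block, or $1$ for its first cell. Define $a_i'=-Z_Ib_i/(\delta\Pi'_{i-})$ if $E_j$ holds and this ratio is defined and at most $(1+4\eta)\bar a/\delta$ in absolute value. Otherwise put $a_i'=0$. Each $a_i'$ is a function of $(\cD_j,\vartheta_1,\dots,\vartheta_{i-1})$. So these coefficients define a hidden law $\mu'$ with the required strength.

Let $F'=F\cap E_j\cap\{|\Pi_i'-1|\le2\eta\text{ for all }i\}$. On $F'$ the first definition of $a_i'$ always applies, since $(1+\eta)/(1-2\eta)\le1+4\eta$. Then $1+a_i'\xi_{ij}=\Pi_i'/\Pi'_{i-}$, so the density of $\mu'$ is the product of \eqref{key}. By Step 3, $\nu$ and $\mu'$ differ negligibly on $F'$.

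Both are probability measures, so it remains to show that $F'$ fails with negligible $\nu$-probability. For $F$ this was Step 1. The event $E_{j-1}$ has the same probability under $\mu$ as under $Q$, and the bound for one period in Section 4.1 then handles $E_j$. Finally, condition on $(\vartheta,\cD_{j-1})\in F$ and on values of $X$ as in Step 2. Under the new mechanism, $\sum_{l\in I,\,l\le i}b_lG_{lj}$ is a sum of at most $2mK$ martingale differences bounded by $C\bar a\tau$. By Azuma's inequality its absolute value exceeds $\delta\eta$ with negligible probability. On $F$ this gives $|\Pi_i'-1|\le2\eta$.
\end{proof}

\begin{proposition}\label{prop:lower}
For $J\le\ell^2$ and any cells and blocks satisfying \eqref{policy},
\[
\cR(n,J)\ge c\,v\,\ell^{-6}n^{\gamma-1/2}\min_{j\le J}\frac{\delta_1\cdots\delta_j}{\sqrt{K_j}}-Ce^{-c\ell^2}.
\]
\end{proposition}

\begin{proof}
Let $\bar a_0=e^{-4}\ell^{-3}\min_j\delta_1\cdots\delta_jK_j^{-1/2}$. Give the $\vartheta_i$ independent densities $(1+\bar a_0\vartheta_i)/2$. Since $\xi_{i0}=\vartheta_i$, this is a hidden law at time $0$. As $(1+4\eta)^J\le e^4$, Lemma \ref{lem:step} applies in periods $1,\dots,J$ in turn, each time to the hidden law produced at the previous step. Let $Q'$ be the law obtained by running these mechanisms. Applying a common Markov kernel does not increase total variation, so the errors add. The laws of $\cD_J$ under $Q'$ and $Q$ therefore differ negligibly. Both $Q$ and $Q'$ are mixtures of members of the model.

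We may assume that an estimator of $\TCF_1$ takes values in $[0,1]$. Its means under $Q$ and $Q'$ then differ negligibly, so
\[
2\cR(n,J)\ge\E_{Q'}\TCF_1-\E_Q\TCF_1-Ce^{-c\ell^2}.
\]
With $y=\tau\sum_i\vartheta_i\int\varphi_i$, we have $\TCF_1=(c_1/3+y)/(1/3+y)$. Its derivative in $y$ is at least $1-c_1$. Under $Q'$, each $\vartheta_i$ is stochastically larger than under $Q$, and its mean is larger by $\bar a_0/3$. A monotone coupling gives $\E_{Q'}\TCF_1-\E_Q\TCF_1\ge cv\tau\bar a_0$.
\end{proof}

\subsection{Choice of the blocks}\label{sec:blocks}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rate}]
For $\beta=0$, let every box of size $h$ be a cell and every cell a block, with $\chi_I$ its indicator. Take $\delta_j=(1-\eta)\lambda$. On the cells, $\pi^z$ equals $\epsilon$ or $1$, so \eqref{policy} holds. Since $(1-\eta)^J\ge c$, Proposition \ref{prop:lower} and \eqref{param} give the result.

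For $0<\beta<d/2$, put $x_j=q^{J-j}\log_2n/(2\alpha+d)$ for $0\le j\le J$. Then
\[
2^{dx_0/2}=\Lambda(n,J),\qquad 2^{dx_J/2}=n^\gamma,\qquad \beta x_j=\tfrac d2(x_j-x_{j-1}).
\]
If $x_0\le3/(1-q)$, then \eqref{param} suffices. Otherwise $J\le C\log\ell$ and $x_{j+1}-x_j\ge3$ for $0\le j<J$.

Put $H_j=2^{-\lceil x_j\rceil}$ for $1\le j\le J$, and $h=H_{J+1}=H_J/4$. The \emph{core} of a box is the concentric box with sides half as long. Since $H_{j+1}\le H_j/4$, the core of a box of size $H_j$ is a union of boxes of size $H_{j+1}$. Retain all boxes of size $H_1$. Retain a box of size $H_{j+1}$ if it lies in the core of a retained box of size $H_j$. The cells are the retained boxes of size $h$, so $v=c_12^{-dJ}$.

A block of period $j$ consists of the cells in one retained box of size $H_j$. Let $\chi_I$ be a rescaled copy of a fixed smooth $[0,1]$-valued bump, supported inside that box and equal to one on its core. Then \eqref{policy} holds with $\delta_j=cH_j^\beta$, and $K_j\le C2^{d(x_J-x_j)}$. For every $j$,
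\[
\frac{\delta_1\cdots\delta_j}{\sqrt{K_j}}\ge c^J\,2^{-d(x_j-x_0)/2}\,2^{-d(x_J-x_j)/2}=c^Jn^{-\gamma}\Lambda(n,J).
\]
As $vc^J\ge\ell^{-C}$, Proposition \ref{prop:lower} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(ii)]
If $J_n\le(1-\zeta)J_n^*$, then $\Lambda(n,J_n)\ge\exp(\gamma\ell^\zeta)$ for $\beta>0$, and $\Lambda(n,J_n)\ge n^{\gamma\zeta}$ for $\beta=0$. Both grow faster than every power of $\ell$, so Theorem \ref{thm:rate} applies.
\end{proof}

\section{The whole surface and its volume}

Let $F_k$ be the distribution function of $T$ in class $k$. For independent $T^{(k)}\sim F_k$, the volume under the surface is $\VUS=\Pr(T^{(1)}<T^{(2)}<T^{(3)})$.

\begin{corollary}
Add to \eqref{model} the assumption that $T$ has a density bounded by $L$. Then Theorem \ref{thm:rate} also holds for the loss $\sup_{c_1<c_2}\max_k|\widehat{\TCF}_k-\TCF_k|$ and for the loss $|\widehat{\VUS}-\VUS|$.
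\end{corollary}

\begin{proof}
For the upper bounds, consider the dyadic intervals $\Delta\subset[0,1]$ of length at least $1/(2n)$. Replace $\cH$ by a direct sum of copies of $\cH$, one for each $\Delta$. For $x=(t,a)$, replace $\kappa_x$ by $(\one_\Delta(t)\kappa_x)_\Delta$, which has norm at most $C\sqrt\ell$. If $u$ is an endpoint of these intervals, then $[0,u)$ is a disjoint union of at most $C\ell$ of them. So $\one(t<u)f(x)$ is represented by an element of norm at most $C\sqrt\ell\,\|f\|$.

Run the method once with $r_0=1$. For each endpoint $u$, multiply $D$ and $\hat\rho$ in \eqref{est} by $\one(T<u)$. The terms in the first sum of \eqref{decomp} become inner products of the element representing $\one(t<u)$ with
\[
\PP_j[r_{j-1}g_jV(D-\rho)\kappa]\quad\text{and}\quad(\PP_j-P)[r_{j-1}\rho\kappa].
\]
Their norms are bounded as in \eqref{mart}. The other terms are already bounded through norms that do not involve $u$. Thus the bound of Theorem \ref{thm:upper}, multiplied by $C\ell$, holds for the expected maximum error over $u$. Between endpoints, the target changes by at most $L/n$.

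This estimates each $F_k$ in the supremum norm at the required rate, and hence all true class fractions. Replace each estimate by a nearly closest continuous distribution function. The VUS is Lipschitz in $(F_1,F_2,F_3)$ for the supremum norm, so its plug-in estimator has the same rate.

The lower bound for the surface follows from that for fixed cut points. For the VUS, use Section 4 with $c_1=1/4$. Differentiation gives, uniformly in $\vartheta$,
\[
\frac{\partial\VUS}{\partial\vartheta_i}=\tau\int\varphi_i(t,a)\Big\{\tfrac32(1-t)(1-3t)+O(\tau)\Big\}\,dt\,da\ \ge\ \frac\tau4\int\varphi_i .
\]
So the proof of Proposition \ref{prop:lower} applies with the VUS in place of $\TCF_1$.
\end{proof}

\section{An illustration}

The ovarian cancer example in \cite{toduc16} has one test and two covariates, so $d=3$. Take $\alpha=2$. The table gives the exponent $r$ in the minimax rate $n^{-r}$, ignoring logarithmic factors.

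\begin{center}
\begin{tabular}{lcccc}
\toprule
Verification rules & $J=1$ & $J=2$ & $J=3$ & $J_n^*$\\
\midrule
Lipschitz ($\beta=1$) & $3/7$ & $10/21$ & $31/63$ & $\approx0.91\log\log n$\\
Measurable, $\epsilon=0.05$ & $2/7$ & $2/7$ & $2/7$ & $\approx2.14\log n$\\
\bottomrule
\end{tabular}
\end{center}

For Lipschitz rules, each further period divides the gap to $1/2$ by three. For arbitrary rules, a fixed number of periods leaves the exponent at that of nonparametric regression. The lower bound also covers first-order smoothness of both models, $\alpha=\beta=1$. In that case no fixed number of periods gives the root-$n$ rate once $d\ge3$.

\section{Conclusions}

Under sequential verification, enrollment dates do not enter the likelihood of the disease model, yet they determine how accurately the ROC surface can be estimated in the worst case. For $\alpha>d/2$ and $\beta<d/2$, Theorems \ref{thm:rate} and \ref{thm:threshold} quantify this for every number of recorded periods. A fixed number is insufficient for the root-$n$ rate, but a slowly growing number is enough. Both proofs apply unchanged to the prevalence $\theta_1$, that is, to the mean of a binary outcome missing at random.

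The results have three limitations. For $\alpha\le d/2$ we prove only the lower bounds. The estimators use known smoothness classes and search over large finite sets, so they establish attainable rates and are not meant for routine computation. Finally, the bounds concern the worst case: the least favorable mechanisms depend on $n$ and on the disease probabilities, and a particular study may behave better.

\appendix

\section{Appendix 1}

We use two published facts. First, a $u$-separated subset of $\mathcal C^s$ in the supremum norm has at most $\exp(Cu^{-d/s})$ elements, for $0<u\le1$ \cite[Theorem 2.7.1]{vdvw}. Second, a sum $S$ of martingale differences in a separable Hilbert space, with norms bounded by constants $b_t$, satisfies $\Pr(\|S\|\ge y)\le2\exp\{-y^2/(2\sum_tb_t^2)\}$ \cite[Theorem 3.5]{pinelis}. The past is defined as in the proof of Theorem \ref{thm:upper}.

\begin{lemma}\label{lem:max}
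For working patients $t$ of stage $j$, let $w_t$ be adapted variables in a separable Hilbert space, with $\|w_t\|\le b$. Let $S(p)$ be the average of $w_t/p(X_t)-\E\{w_t/p(X_t)\mid\mathrm{past}\}$. Then
\[
\E\max_{p\in\cN_j}\|S(p)\|\le Cb\,\Gamma(\delta_j)\,n_j^{-1/2}.
\]
\end{lemma}

\begin{proof}
For a single $p$, orthogonality gives the bound $Cb\,n_j^{-1/2}$. This settles $\beta=0$. For $\beta>0$, take maximal $2^{-i}$-separated subsets of $\cN_j$ for $i=1,2,\dots$, preceded by a single point. Stop when $2^{-i}<\epsilon\delta_j$, at which point the subset is all of $\cN_j$. Link each point to a nearest point of the preceding subset.

At level $i$ there are at most $\exp(C2^{id/\beta})$ links, each of length at most $2^{1-i}$. The summands of $S(p)-S(p')$ are bounded by $2b\epsilon^{-2}\|p-p'\|_\infty$. By the martingale inequality and a union bound, the largest increment at level $i$ has mean at most $Cb\,n_j^{-1/2}2^{-i}2^{id/(2\beta)}$. Sum over $i$.
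\end{proof}

\section{Appendix 2}

\begin{lemma}\label{lem:ls}
Let $(W,Y,f_0)$ be $(1,V,\bar\pi_M)$ or $(V,D,\rho)$. Let $\cN$ be a fixed finite set of $[0,1]$-valued functions that always contains a function within $u$ of $f_0$ in the supremum norm. If $\hat f$ minimizes $\PP_M[W(Y-f)^2]$ over $\cN$, then
\[
\E\|\hat f-f_0\|_2^2\le C\{u^2+n_M^{-1}\log|\cN|\}.
\]
\end{lemma}

\begin{proof}
Let $N$ be the size of the working half. For $f,f'\in\cN$, put $e_t=W_t\{(Y_t-f'(X_t))^2-(Y_t-f(X_t))^2\}$. Then $|e_t|\le\min\{1,2|f-f'|(X_t)\}$. The average of the conditional means of the $e_t$ is
\[
P\big[w\{(f'-f_0)^2-(f-f_0)^2\}\big],
\]
with $w=1$ in the first case and $w=\bar\pi_M$ in the second. Let $S(f,f')$ be the average of the conditionally centered $e_t$, and put $s=\epsilon/16$. Since $e^y\le1+y+y^2$ for $|y|\le1$, successive conditioning gives
\[
\E\exp\{sNS(f,f')\}\le\exp\{4s^2N\|f-f'\|_2^2\}.
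\]
Hence $S^*=\max_{f,f'}\{S(f,f')-4s\|f-f'\|_2^2\}$ has mean at most $2\log|\cN|/(sN)$.

Now take $f=\hat f$ and $f'$ within $u$ of $f_0$. The average of the $e_t$ is nonnegative and $\epsilon\le w\le1$, so
\[
\epsilon\|\hat f-f_0\|_2^2\le u^2+S^*+8s\{\|\hat f-f_0\|_2^2+u^2\}.
\]
Since $8s=\epsilon/2$, the result follows by taking expectations.
\end{proof}

\end{document}
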